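# How Much Deterministic Noise Does Higher-Order Smoothness Allow in Convex and Saddle-Point Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex-concave problems $\min_x\max_y\varphi(x,y)$ in dimension $n$, with smoothness of order $\beta>2$. The one-point oracle has a stochastic error and a deterministic error of size at most $\Delta$. We determine, up to logarithmic factors, the largest $\Delta$ at which accuracy $\varepsilon$ can be reached with polynomially many calls. For $\varepsilon\ge n^{-1/3}$ it is $\varepsilon^{\min\{3/2,\,\beta/(\beta-1)\}}/\sqrt n$. In this range a Lipschitz Hessian is therefore worth no more than a Lipschitz gradient. At higher accuracy every $\beta>2$ helps, and the known tolerances are not optimal. For $\beta=3$, two new regimes, $\varepsilon^{24/19}n^{-11/19}$ and $\varepsilon^{8/7}n^{-5/7}$, appear before the threshold becomes $\varepsilon/n$. Both the method and the lower bound are new even for minimization.

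## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y)\tag{1}$$
when a call at $z=(x,y)$ returns only the number $\varphi(z)+\xi+\delta(z)$. The centered noise $\xi$ is drawn afresh at each call, so repetition removes it. The error $\delta$ may come from rounding or from an inexact simulator. Repetition does not remove it, and it limits the attainable accuracy.

Beznosikov, Novitskii and Gasnikov [1] analyze (1) in this model. Their oracle complexity is of order $\varepsilon^{-3}$ for smooth functions and $\varepsilon^{-2-2/(\beta-1)}$ for smoothness of order $\beta>2$. They observe that their higher-order method becomes the better one only after $\beta=3$. The reason is the finite-difference radius, which is $\varepsilon^{1/2}$ in the first case and $\varepsilon^{1/(\beta-1)}$ in the second. The same radius governs the sensitivity to $\delta$, which [1] sets to zero in the higher-order case.

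This leads to our question. *Is smoothness between $2$ and $3$ really useless against the deterministic error, or is this a defect of the estimators?* Each alternative turns out to hold in its own range of accuracies, and the boundary is $\varepsilon=n^{-1/3}$.

### 1.1 Related works

**Deterministic noise for $\beta\le2$.** Simulated annealing tolerates noise of order $\varepsilon/n$ in convex minimization [2]. Lower bounds go back to [3]. Risteski and Li [4] found the threshold $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ for Lipschitz functions, and its first term is attained for saddle-point problems in [5]. For a Lipschitz gradient, Pasechnyuk-Vilensky et al. [6] show that noise above $\max\{\varepsilon^{3/2}/\sqrt n,\varepsilon/n\}$ cannot be tolerated. All these statements are up to logarithms.

**Higher-order smoothness.** Kernel estimators are developed in [7, 8, 9], and their noise tolerance is studied in [10]. The closest work is by Loginov et al. [11]. For strongly convex functions and small $\varepsilon$, they determine the admissible level up to logarithms. For convex functions and $N$ calls they leave the gap [11, Table 3]
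$$\varepsilon^{\min\{3/2,\,\beta/(\beta-1)\}}n^{-1/2}\ \lesssim\ \Delta_{\max}\ \lesssim\ \varepsilon\sqrt{\log(4N)/n}.$$

### 1.2 Our contribution

We find the threshold for every $\beta>2$ and every relation between $n$ and $\varepsilon$. Table 1 shows the case $\beta=3$.

| Accuracy | Known to be tolerable [2, 11] | Known limit [11] | Threshold (this paper) |
|---|---|---|---|
| $\varepsilon\ge n^{-1/3}$ | $\varepsilon^{3/2}n^{-1/2}$ | $\varepsilon n^{-1/2}$ | $\varepsilon^{3/2}n^{-1/2}$ |
| $n^{-9/8}\le\varepsilon\le n^{-1/3}$ | $\max\{\varepsilon^{3/2}n^{-1/2},\varepsilon/n\}$ | $\varepsilon n^{-1/2}$ | $\varepsilon^{24/19}n^{-11/19}$ |
| $n^{-2}\le\varepsilon\le n^{-9/8}$ | $\varepsilon/n$ | $\varepsilon n^{-1/2}$ | $\varepsilon^{8/7}n^{-5/7}$ |
| $\varepsilon\le n^{-2}$ | $\varepsilon/n$ | $\varepsilon n^{-1/2}$ | $\varepsilon/n$ |

*Table 1. Admissible deterministic noise for a Lipschitz Hessian, with logarithms omitted. The earlier results concern minimization.*

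Our method smooths with a Gaussian whose covariance is fitted to the averaged Hessian. This idea comes from convex bandits [12, 13]. The new step is to show that higher-order smoothness forces this Gaussian to be long in every direction along which the function is nearly affine. We can then shrink it and mix the gradients obtained at the two sizes.

Our lower bound hides a random direction in a cone, as in [4]. Far from the origin, the hard function is a smooth version of the support function of a spherical belt used in [6]. The new part is near the origin, where a cubic term keeps the function convex while the hidden slope is switched off.

The subject of this paper is the noise level. We do not optimize the polynomial number of calls.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices and tensors. Fix $\beta>2$ and let $l=\lceil\beta\rceil-1$. The positive constants $c,C$ depend only on $\beta$ and may change from line to line. The Taylor polynomial of degree $l$ at $z_0$ is $T_{z_0}$. The Bregman divergence of a convex function $f$ is
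$$\mathcal D(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge0 .$$

**Definition 1 (Approximate subgradient).** A vector $g$ is an *$\varepsilon$-subgradient* of $f$ at $x$ if $f(x+v)\ge f(x)+\langle g,v\rangle-\varepsilon$ for all $\|v\|\le2$.

### 2.2 Settings and assumptions

**Assumption 1 (Domain).** The sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ are the unit balls, and $n=n_x+n_y$. The function $\varphi$ is convex-concave on $\mathbb R^n$ and may be queried anywhere. The case $n_y=0$ is minimization.

**Assumption 2 (Lipschitz continuity).** The function $\varphi$ is $1$-Lipschitz.

**Assumption 3 (Higher-order smoothness).** The function $\varphi$ is $C^l$, and $|\varphi(z)-T_{z_0}(z)|\le\|z-z_0\|^\beta$ for all $z,z_0$.

**Assumption 4 (Noise).** A call at $z$ returns $\varphi(z)+\xi+\delta(z)$. The variable $\xi$ is independent of the query and of the past, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$. The function $\delta$ is Borel, with $|\delta|\le\Delta$. The bounds $\sigma$ and $\Delta>0$ are known.

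Other fixed constants in Assumptions 2 and 3 change only the constants in our results. The error of an output $\bar z=(\bar x,\bar y)$ is the duality gap
$$\varepsilon_{sad}(\bar z)=\max_{y\in\mathcal Y}\varphi(\bar x,y)-\min_{x\in\mathcal X}\varphi(x,\bar y).$$

## 3 Theoretical results

For real $n\ge1$ put
$$w=\sqrt n\,\Delta,\quad V=\min\{1,n\Delta\},\quad \rho_*=V^{\frac1{2\beta-2}},\quad M_*=\frac V{\rho_*},\quad s_*=M_*^{\frac1{\beta-1}},\quad L_*=\frac{M_*}{s_*}.\tag{2}$$
Since $M_*=\rho_*^{2\beta-3}$, we have $s_*\le\rho_*\le1$. We will show that, up to logarithms, the best attainable accuracy is
$$\boxed{\ \mathcal E(n,\Delta)=\min\Big\{V,\ (M_*w)^{1/2},\ (L_*w^2)^{1/3},\ w^{(\beta-1)/\beta}\Big\}.\ }\tag{3}$$
The middle terms are the familiar bounds for an $M_*$-Lipschitz function and for a function with an $L_*$-Lipschitz gradient. When $n\Delta<1$, these effective constants are smaller than the true ones.

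In Lemmas 1–5, $f$ is a convex function on $\mathbb R^n$ satisfying Assumptions 2–4, the point $x$ is fixed, and $\Delta\le1$. All proofs are in the Appendix.

### 3.1 Gaussian estimates

For an invertible matrix $A$ and $\zeta\sim\mathcal N(0,I)$, let
$$G_A=\mathbb E\nabla f(x+A\zeta),\qquad H_A=\mathbb E\nabla^2f(x+A\zeta).$$
Let $Y$ be the oracle answer at $x+A\zeta$ minus the answer at $x$. The two calls have independent stochastic errors. Define $\hat G_A$ and $\hat Q_A$ as the averages of $B$ independent copies of $YA^{-\top}\zeta$ and $Y(\zeta\zeta^\top-I)$, respectively.

**Lemma 1.** If $B\ge Cn^2(n\|A\|^2+\sigma^2+1)/(\Delta^2p_0)$, then with probability at least $1-p_0$,
$$|\langle\hat G_A-G_A,v\rangle|\le2\Delta\|A^{-1}v\|\ \ \text{for all }v,\qquad\|\hat Q_A-A^\top H_AA\|\le2\Delta.\tag{4}$$

In Lemmas 2–5 we assume that every computed estimate satisfies (4). Isotropic smoothing gives the known levels of [11].

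**Lemma 2.** Let $A=\tau I/\sqrt n$. Choose $c_1,\dots,c_l$ with $\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i<l$. Then $\hat G_A$ is a $C(\tau^2+w/\tau)$-subgradient, and $\sum_jc_j\hat G_{jA}$ is a $C(\tau^{\beta-1}+w/\tau)$-subgradient.

### 3.2 Adapted covariance

> **Algorithm 1 (Covariance fitting)**
>
> **Input:** $x$, $\lambda\ge16\Delta$, $\mu>0$, step $\gamma$. Set $A=\sqrt{\lambda/\mu}\,I$.
>
> **Repeat:**
> 1. Compute $\hat P=\hat Q_A+\mu A^\top A-\lambda I$. If $\|\hat P\|\le\lambda/4$, **output** $A$.
> 2. Take a unit vector $e$ with $|e^\top\hat Pe|>\lambda/4$.
> 3. Replace $A$ by $A\big(I-\gamma\,\mathrm{sign}(e^\top\hat Pe)\,ee^\top\big)$.

**Lemma 3.** For a suitable explicit $\gamma$, the number of iterations of Algorithm 1 and the norms of its iterates are polynomial in $n,\lambda^{\pm1},\mu^{\pm1}$. Its output satisfies
$$\tfrac\lambda2I\preceq A^\top(H_A+\mu I)A\preceq2\lambda I.\tag{5}$$

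One choice of parameters gives the level of [2], in a form that applies to saddle-point problems.

**Lemma 4.** Let $b=\sqrt{2\log(\mathrm e/\Delta)}$, $\lambda=16b\Delta$ and $\mu=n\lambda$. If $A$ satisfies (5), then $\hat G_A$ is a $Cbn\Delta$-subgradient.

Another choice gives the two new regimes.

**Lemma 5.** There is $C_1=C_1(\beta)$ with the following property. Let $n\Delta\le1$, and let $A$ satisfy (5) with $\lambda=16\Delta$ and $\mu=V/\rho_*^2$. For $C_1/\sqrt n\le\tau\le\rho_*/2$, put $\theta=\tau/\rho_*$ and $\alpha=C_1/(\tau\sqrt n)$. Then
$$g=(1-\alpha)\hat G_{\theta A}+\alpha\hat G_A$$
is a $C\big(\min\{M_*\tau,L_*\tau^2\}+w/\tau\big)$-subgradient.

We use these estimators in projected descent-ascent.

> **Algorithm 2 (Descent-ascent)**
>
> **Input:** $K$. Set $z_1=0$.
>
> **For** $k=1,\dots,K$:
> 1. By Lemma 2, 4 or 5, compute approximate subgradients $g_k^x$ of $\varphi(\cdot,y_k)$ at $x_k$ and $g_k^y$ of $-\varphi(x_k,\cdot)$ at $y_k$.
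> 2. Set $z_{k+1}=\mathrm{proj}_{\mathcal X\times\mathcal Y}\big(z_k-(g_k^x,g_k^y)/(2\sqrt K)\big)$.
>
> **Output:** $\bar z=\frac1K\sum_{k=1}^Kz_k$.

**Theorem 1.** Let Assumptions 1–4 hold with $\Delta\le1$. With the choices given in the proof, Algorithm 2 makes $\mathrm{poly}(n,\sigma,1/\Delta)$ oracle calls, and
$$\mathbb E\,\varepsilon_{sad}(\bar z)\le C\sqrt{\log(\mathrm e/\Delta)}\ \mathcal E(n,\Delta).$$

### 3.3 Lower bound

We first explain why $\beta=3$ is special. We want a convex function with slope $-\varepsilon$ along a hidden axis, whose slope is invisible at typical points of norm larger than $\tau$. Switching the slope off at distance $R$ from the origin creates negative curvature of order $\varepsilon/R$.

Let $r$ be the distance to the axis. The term $r^2R$ vanishes on the axis and has bounded third derivatives. Away from the axis it supplies curvature of order $R$. This compensates for the cutoff as soon as $R\ge\sqrt\varepsilon$, which is the same radius as for $\beta=2$. The next lemma makes this precise and also hides the flatness of the axis.

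**Lemma 6.** Let $d\ge2$, $0<\tau\le s\le\rho\le1$ and $0<\eta\le\rho/4$. Let $a,\varepsilon>0$ satisfy
$$a\le\min\{\rho^{2\beta-3},s^{\beta-1}\},\qquad\varepsilon\le\min\{\tau^{\beta-1},a\tau^2/s\}.\tag{6}$$
Then there is a continuous function $f_0$ on $\mathbb R^d$ with the following property. For every unit vector $u$ there is a convex $f_u$, satisfying Assumptions 2 and 3, such that whenever $|\langle u,x\rangle|\le\eta\|x\|$,
$$|f_u(x)-f_0(x)|\le\varepsilon\tau\eta+a\rho\eta^2,\qquad f_u(x)\ge f_u(u)+c\varepsilon.\tag{7}$$

**Theorem 2.** Let $\ell=\log(4N+4)$, $n\ge64\ell$ and $\Delta>0$. For every randomized method with at most $N$ calls, there is an instance satisfying Assumptions 1–4, with $\xi=0$, on which
$$\mathbb E\,\varepsilon_{sad}(\bar z)\ge c\,\mathcal E\Big(\frac n{64\ell},\Delta\Big)\ge\frac c{64\ell}\,\mathcal E(n,\Delta).$$

We now express both theorems in terms of the noise. For $0<\varepsilon<1$, let $\Delta_\beta$ be the solution of $\mathcal E(n,\Delta_\beta)=\varepsilon$.

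**Corollary 1.** Let $\varepsilon\le c$. Expected gap $\varepsilon$ is attainable with $\mathrm{poly}(n,\sigma,1/\varepsilon)$ calls if $\Delta\le c\Delta_\beta/\log(\mathrm en/\varepsilon)$. It is not attainable with $N$ calls if $\Delta\ge C\ell^2\Delta_\beta$ and $n\ge64\ell$. Moreover:

1. If $\varepsilon\ge n^{-1/3}$, then $\Delta_\beta=\varepsilon^{\min\{3/2,\,\beta/(\beta-1)\}}/\sqrt n$.
2. If $\varepsilon=n^{-\kappa}$ with fixed $1/3<\kappa<\beta-1$, then $\Delta_\beta$ exceeds $\max\{\varepsilon^{3/2}/\sqrt n,\varepsilon/n\}$ by a positive power of $n$.
3. If $\varepsilon\le n^{1-\beta}$, then $\Delta_\beta=\varepsilon/n$.

This answers our question. Up to logarithms, smoothness of order $\beta\in(2,3]$ improves on a Lipschitz gradient exactly when $n^{1-\beta}\ll\varepsilon\ll n^{-1/3}$.

## A General facts

All norms on polynomials of degree at most $l$ are equivalent. By scaling,
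$$\Big|\sum_{j\le l}q_jt^j\Big|\le M\ \text{ on }[0,h]\quad\Longrightarrow\quad|q_j|\le CMh^{-j}.\tag{8}$$

**Lemma 7.** Let $f$ be convex and satisfy Assumptions 2 and 3. For all $x,v$ and all $t,h\in(0,1]$,
$$\max\Big\{\frac{\mathcal D(x+tv,x)}{t^2},\ v^\top\nabla^2f(x)v\Big\}\le C\Big(\frac{\mathcal D(x+v,x)}h+\|v\|^\beta h^{\beta-2}\Big).\tag{9}$$
Also, $\|\nabla^2f\|\le C$ and $\|\nabla f(x+v)-\nabla T_x(x+v)\|\le C\|v\|^{\beta-1}$.

*Proof.* Let $\psi(t)=\mathcal D(x+tv,x)$. Convexity gives $0\le\psi(t)\le t\psi(1)$, which bounds $\psi(t)/t^2$ for $t\ge h$.

On $[0,h]$, the Taylor polynomial of $\psi$ at $0$ is bounded in absolute value by $M=h\psi(1)+\|v\|^\beta h^\beta$. It has no constant or linear term. By (8), $\psi(t)\le CM(t/h)^2$ for $t\le h$. Letting $t\to0$ bounds $\psi''(0)$, and (9) follows.

Taking $h=\|v\|=1$ gives $\|\nabla^2f\|\le C$. For the last claim, let $e$ be a unit vector. The polynomial $t\mapsto(T_{x+v}-T_x)(x+v+te)$ is bounded by $(1+2^\beta)\|v\|^\beta$ on $[0,\|v\|]$. Apply (8) to its linear coefficient. ∎

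Given $a\in(0,1]$, put $m_0=a^{1/(\beta-1)}$. Call a function $g$ on an open convex set *regular* if
$$\|\nabla^kg\|\le Cm_0^{\beta-k}\quad(1\le k\le l),\qquad\|\nabla^lg(x)-\nabla^lg(x')\|\le C\|x-x'\|^{\beta-l}.$$
A regular function on the whole space satisfies Assumptions 2 and 3 after division by a constant.

**Lemma 8.**

(i) Let $m$ be a positive $1$-Lipschitz function, and let $0\le\kappa(x)\le C\min\{a,m(x)^{\beta-1}\}$. If $\|\nabla^kg\|\le C\kappa m^{1-k}$ for $1\le k\le l+1$, then $g$ is regular.

(ii) Let $g$ be regular and $\rho\ge m_0$. If the derivatives of $\Psi:\mathbb R\to\mathbb R$ of orders $1,\dots,l+1$ are bounded by $C$, then $a\rho\,\Psi(g/(a\rho))$ is regular.

*Proof.* (i) For $k\le l$, use $\kappa\le Cm^{\beta-1}$ where $m\le m_0$, and $\kappa\le Ca$ elsewhere. This gives the derivative bounds.

Now let $h=\|x-x'\|$. If $h\le m(x)/2$, then $m\ge h$ on $[x,x']$. Hence $\|\nabla^{l+1}g\|\le Ch^{\beta-l-1}$ on this segment, and we integrate. Otherwise $m(x),m(x')\le3h$, and $\|\nabla^lg\|\le Ch^{\beta-l}$ at both points.

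(ii) Divide lengths by $m_0$ and values by $m_0^\beta$. Regularity then means that the derivatives of orders $1,\dots,l$ and the Hölder constant are bounded by $C$. The outer function becomes $y\mapsto q\Psi(y/q)$ with $q=\rho/m_0\ge1$. Its derivatives of orders $1,\dots,l+1$ are bounded, so the chain rule gives the claim. ∎

## B Proofs for Sections 3.1 and 3.2

Put $Z=A\zeta$ and $S_A(v)=\mathbb E\,\mathcal D(x+v,x+Z)\ge0$. By the definition of $\mathcal D$,
$$f(x+v)-f(x)-\langle G_A,v\rangle=S_A(v)-S_A(0).\tag{10}$$
Gaussian integration by parts gives
$$S_A(0)+\mathbb E\,\mathcal D(x+Z,x)=\mathbb E\langle\nabla f(x+Z)-\nabla f(x),Z\rangle=\operatorname{tr}(A^\top H_AA).\tag{11}$$
Under (5), each of the two terms on the left of (11) is thus at most $2n\lambda$.

**Proof of Lemma 1.** Integration by parts gives
$$\mathbb E[f(x+Z)\zeta]=A^\top G_A,\qquad\mathbb E[f(x+Z)(\zeta\zeta^\top-I)]=A^\top H_AA.$$
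The stochastic errors and the answer at $x$ contribute zero mean. For a unit vector $e$ we have $\mathbb E|\langle\zeta,e\rangle|\le1$ and $\mathbb E|\langle\zeta,e\rangle^2-1|\le\sqrt2$. So the biases of $A^\top\hat G_A$ and $\hat Q_A$ have norm at most $\sqrt2\Delta$.

The second moments of $Y\zeta$ and of $Y(\zeta\zeta^\top-I)$, in the Frobenius norm, are at most $Cn^2(n\|A\|^2+\sigma^2+1)$. By Chebyshev's inequality, both sampling errors are at most $\Delta/2$ with probability at least $1-p_0$. ∎

**Proof of Lemma 2.** For $\|v\|\le2$, the gradient error in (4) is at most $4w/\tau$. By (11) and Lemma 7, $S_A(0)\le C\tau^2$. The first claim follows from (10).

The function $t\mapsto\mathbb E\nabla T_x(x+tZ)$ is a polynomial of degree less than $l$, equal to $\nabla f(x)$ at $0$. Lemma 7 therefore gives
$$\Big\|\sum_jc_jG_{jA}-\nabla f(x)\Big\|\le C\,\mathbb E\|Z\|^{\beta-1}\le C\tau^{\beta-1}.$$
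The second claim follows from (4) and convexity. ∎

**Proof of Lemma 3.** Let $a_i$ be the eigenvalues of $\mu A^\top A/\lambda$. We use the Gaussian variational objective
$$J(A)=\mathbb Ef(x+A\zeta)-f(x)+\frac\lambda2\sum_i(a_i-1-\log a_i).$$
The difference $\mathbb Ef(x+A\zeta)-f(x)$ and all the summands are nonnegative. Initially $J\le J_0:=\sqrt{n\lambda/\mu}$. Since $\log a_i\le a_i/2$, the inequality $J(A)\le J_0$ implies $\|A\|^2\le(2\lambda+4J_0)/\mu$.

For such $A$, let $j(t)=J(A(I+tee^\top))$. Then
$$j'(0)=e^\top A^\top(H_A+\mu I)Ae-\lambda .$$
For $|t|\le1/2$, Lemma 7 gives
$$j''(t)\le\Lambda:=(C+\mu)(2\lambda+4J_0)/\mu+4\lambda .$$

By (4), $\hat P$ is within $\lambda/8$ of $A^\top(H_A+\mu I)A-\lambda I$. So (5) holds when the algorithm stops. When it does not stop, $j'(0)$ has the sign of $e^\top\hat Pe$, and $|j'(0)|\ge\lambda/8$.

With $\gamma=\lambda/(8\Lambda)\le1/32$, each update decreases $J$ by at least $\lambda^2/(128\Lambda)$. Hence $J\le J_0$ throughout, and there are at most $128\Lambda J_0/\lambda^2$ updates. ∎

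**Proof of Lemma 4.** Fix $\|v\|\le2$ and set
$$X=\mathcal D(x+v,x+Z)-\mathcal D(x,x+Z)=f(x+v)-f(x)-\langle\nabla f(x+Z),v\rangle .$$
Then $|X|\le4$ and $\mathbb E|X|\le S_A(v)+S_A(0)$. For a unit vector $e$, we have $\mathbb E[\langle\zeta,e\rangle X]=-e^\top A^\top H_Av$. Splitting this expectation at $|\langle\zeta,e\rangle|=b$ gives
$$\|A^\top H_Av\|\le b\big(S_A(v)+S_A(0)\big)+4\exp(-b^2/2).$$
The last term is at most $4\Delta$. By (5), $\mu\|A\|\le\lambda\sqrt{2n}$, and
$$\tfrac\lambda2\|A^{-1}v\|\le\|A^\top(H_A+\mu I)v\|\le\|A^\top H_Av\|+2\lambda\sqrt{2n}.$$
Multiplying by $4\Delta/\lambda=1/(4b)$, we obtain
$$2\Delta\|A^{-1}v\|\le S_A(v)+S_A(0)+C\sqrt n\,\Delta .$$
Now (4), (10) and (11) give
$$f(x+v)-f(x)-\langle\hat G_A,v\rangle\ge-2S_A(0)-C\sqrt n\,\Delta\ge-Cbn\Delta.\qquad∎$$

**Proof of Lemma 5.** By (5), $\|A\|^2\le32\rho_*^2/n$, so $\mathbb E\|Z\|^\beta\le C\rho_*^\beta$. By (11), both $S_A(0)$ and $\mathbb E\,\mathcal D(x+Z,x)$ are at most $32V$. Fix $\|v\|\le2$.

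**Step 1 (The Gaussian is long in flat directions).** For $H\succeq0$,
$$v^\top Hv\le2(v-Z)^\top H(v-Z)+2Z^\top HZ .$$
Take $H=\nabla^2f(x+Z)$. Apply (9) at the point $x+Z$ in the directions $v-Z$ and $-Z$, with $h=\rho_*^2$. Since $\mu=V/\rho_*^2=\rho_*^{2\beta-4}$, taking expectations gives
$$v^\top H_Av\le C\Big(\frac{S_A(v)+S_A(0)}{\rho_*^2}+\rho_*^{2\beta-4}\Big)\le C\mu\Big(1+\frac{S_A(v)}V\Big).$$
By (5), $8\Delta\|A^{-1}v\|^2\le v^\top H_Av+4\mu$. Also $\mu/\Delta=n/\rho_*^2$. Hence, for a suitable $C_1$,
$$\|A^{-1}v\|\le\frac{C_1\sqrt n}{2\rho_*}\Big(1+\frac{S_A(v)}V\Big).$$
By (4), the errors of both $\hat G_{\theta A}$ and $\hat G_A$ along $v$ are at most
$$\frac{2\Delta}\theta\|A^{-1}v\|\le\alpha\big(V+S_A(v)\big).\tag{12}$$

**Step 2 (Bias of the smaller Gaussian).** For $\psi(t)=\mathcal D(x+tz,x)$, convexity gives $\mathcal D(x,x+z)=\psi'(1)-\psi(1)\le\psi(2)$. Therefore
$$S_{\theta A}(0)\le\mathbb E\,\mathcal D(x+2\theta Z,x).$$
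Since $2\theta\le1$, convexity bounds the right side by $64\theta V=64M_*\tau$. Inequality (9) with $h=s_*/\rho_*$ bounds it by
$$C\theta^2\big(V\rho_*/s_*+\rho_*^2s_*^{\beta-2}\big)=2CL_*\tau^2 .$$

**Step 3 (Mixing).** We have $0<\alpha\le1$. Combine (10) for $\theta A$ and for $A$ with (12):
$$
\begin{aligned}
f(x+v)-f(x)-\langle g,v\rangle&\ge-(1-\alpha)S_{\theta A}(0)+\alpha\big(S_A(v)-32V\big)-\alpha\big(V+S_A(v)\big)\\
&\ge-S_{\theta A}(0)-33\alpha V .
\end{aligned}
$$
It remains to use Step 2 and $\alpha V=C_1w/\tau$. ∎

**Proof of Theorem 1.**

**Step 1 (Choice of the estimator).** We show that a $Cb\,\mathcal E(n,\Delta)$-subgradient is always available.

If $w\ge1$, then $\mathcal E=1$, and $g=0$ is a $2$-subgradient. If $w<1$, Lemma 2 with $\tau=w^{1/3}$ or $\tau=w^{1/\beta}$ gives the errors $Cw^{2/3}$ and $Cw^{(\beta-1)/\beta}$. This covers the last term of (3). It also covers the whole case $n\Delta>1$, where $M_*=L_*=1$.

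Let $n\Delta\le1$. Lemma 4 covers the term $V$. Let $\varepsilon_2$ be the smaller of the two middle terms of (3), and put $\tau=w/\varepsilon_2$. Then $\min\{M_*\tau,L_*\tau^2\}\le\varepsilon_2$. There are three cases.

- If $C_1/\sqrt n\le\tau\le\rho_*/2$, Lemma 5 gives the error $C\varepsilon_2$.
- If $\tau<C_1/\sqrt n$, then $\varepsilon_2>V/C_1$, and Lemma 4 suffices.
- If $\tau>\rho_*/2$, then $\varepsilon_2\ge\min\{M_*\rho_*/2,L_*\rho_*^2/4\}\ge V/4$, and Lemma 4 suffices again.

The function $\mathcal E$ is nondecreasing in $n$. Applying this construction to each block, we obtain $\varepsilon'$-subgradients with $\varepsilon'=\min\{2,Cb\,\mathcal E(n,\Delta)\}$, using $g=0$ when the minimum is $2$.

**Step 2 (Convergence).** Suppose all estimates satisfy (4). By Definition 1 and Assumption 2, $\|g_k^x\|,\|g_k^y\|\le1+\varepsilon'/2\le2$. Write $g_k=(g_k^x,g_k^y)$. For every feasible $z=(x,y)$,
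$$\varphi(x_k,y)-\varphi(x,y_k)\le\langle g_k,z_k-z\rangle+2\varepsilon'\le\sqrt K\big(\|z_k-z\|^2-\|z_{k+1}-z\|^2\big)+\frac2{\sqrt K}+2\varepsilon'.$$
Summing and using Jensen's inequality, we get $\varepsilon_{sad}(\bar z)\le4/\sqrt K+2\varepsilon'$. Take $K=\lceil\Delta^{-2}\rceil$, and note that $\Delta=\mathcal E(1,\Delta)\le\mathcal E(n,\Delta)$.

**Step 3 (Number of calls).** Stop and output $0$ if Algorithm 1 ever exceeds the bounds of Lemma 3. Then polynomially many estimates are computed, all with matrices of polynomially bounded norm. By Lemma 1 and a union bound, a polynomial batch size makes all of them satisfy (4) with probability at least $1-\Delta$. The gap never exceeds $4$, so failures add at most $4\Delta$ to its expectation. ∎

## C Proofs for Section 3.3

**Proof of Lemma 6.** Write
$$t=\langle u,x\rangle,\quad p=x-tu,\quad r=\|p\|,\quad R=\sqrt{\tau^2+\|x\|^2},\quad\tilde r=\sqrt{\rho^2+r^2}.$$
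Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. By (6), $\varepsilon\le a\rho$. The derivative bounds below do not depend on $d$, because our functions depend on $x$ only through linear and quadratic forms of norm at most $1$.

**Step 1 (Inner function).** On $U=\{\|x\|<25\}$ define
$$\omega=\frac{\varepsilon s}{a\tau^2}\cdot\frac R{60},\qquad W=s(1-\omega),\qquad\Theta=\sqrt{W^2+r^2}-W,\qquad\Pi=t\,\chi(r^2/R^2),$$
$$f_1=a\Theta-c_0\varepsilon\Pi ,$$
where $c_0\le1/25$ is a small constant. By (6), $0<\omega\le1/2$ on $U$. Since $0\le\Theta\le r$ and $|\Pi|\le25$, we have $f_1\le a(r+\rho)$.

We check that $f_1$ is convex. The expression for $\Theta$ is jointly convex in $(p,W)$, and $p$ is linear in $x$. Hence
$$a\nabla^2\Theta\succeq a\,\partial_W\Theta\,\nabla^2W=\Big(1-\frac W{\sqrt{W^2+r^2}}\Big)\frac{\varepsilon s^2}{60\tau^2}\,\nabla^2R\succeq0 .$$
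Where $r<R/2$, the function $\Pi$ is locally linear, so $\nabla^2f_1\succeq0$.

Where $r\ge R/2$, we have $r/W\ge\tau/(2s)$. The function $1-(1+y^2)^{-1/2}$ is increasing for $y\ge0$ and is at least $y^2/4$ on $[0,1]$. So in this region $a\nabla^2\Theta\succeq\frac\varepsilon{960}\nabla^2R$.

To bound $\nabla^2\Pi$, regard $\Pi$ and $R$ as functions of $X=(\tau,x)\ne0$. The function $\Pi$ is smooth and positively $1$-homogeneous. Its Hessian therefore annihilates $X$ and has norm at most $C/R$. The Hessian of $R=\|X\|$ is $1/R$ times the projector onto $X^\perp$. Thus $\nabla^2\Pi\preceq C\nabla^2R$, and this remains true when $\tau$ is fixed. For small $c_0$, the function $f_1$ is convex on $U$.

**Step 2 (Outer function).** Define an even convex function $\Gamma$ by
$$\Gamma(0)=1,\qquad\Gamma'(0)=0,\qquad\Gamma''(\theta)=(1+\theta^2)^{-3/2}\chi\big(\theta^2/(4\rho^2)\big),$$
and set
$$\nu(x)=\tilde r\,\Gamma(t/\tilde r),\qquad f_2=2a(\nu-5\rho).$$
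We have
$$\Gamma(\theta)-\theta\Gamma'(\theta)\ge1-\int_0^\infty y(1+y^2)^{-3/2}dy=0 .$$
So the perspective $y\Gamma(t/y)$ is jointly convex and nondecreasing in $y>0$. Since $\tilde r$ is convex, $\nu$ is convex.

For $|\theta|\le\rho$ we have $\Gamma(\theta)=\sqrt{1+\theta^2}$. Hence
$$\nu(x)=\sqrt{\rho^2+\|x\|^2}\quad\text{if }|t|\le\rho\tilde r.\tag{13}$$
The tangents to $\Gamma$ at $0$ and $\pm\rho$, together with $|\Gamma'|\le\sqrt2\rho$, give
$$\max\{\tilde r,\rho|t|/\sqrt2\}\le\nu\le\tilde r+\sqrt2\rho|t|.\tag{14}$$

**Step 3 (Smoothness).** Let $\Theta_0=\sqrt{s^2+r^2}-s$. We claim that each function $g$ in the following table satisfies $\|\nabla^kg\|\le C\kappa m^{1-k}$ for $1\le k\le l+1$. The last column is considered on $U$.

| $g$ | $a\Theta_0$ | $\varepsilon\Pi$ | $a\tilde r$ | $a(\nu-\tilde r)$ | $a(\Theta-\Theta_0)$ |
|---|---|---|---|---|---|
| $m$ | $s$ | $\tau$ | $\rho$ | $\rho^2$ | $\min\{R,s\}$ |
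| $\kappa$ | $a$ | $\varepsilon$ | $a$ | $a\rho$ | $\varepsilon Rm/\tau^2$ |

The first three columns follow from $1$-homogeneity in $(s,p)$, $(\tau,x)$ and $(\rho,p)$.

For the fourth column, write $\Gamma(\theta)=1+\rho^2\Gamma_1(\theta/\rho)$. Then $\Gamma_1(0)=\Gamma_1'(0)=0$. The function $\Gamma_1''$ is supported in $[-\sqrt2,\sqrt2]$, and it and its derivatives are bounded uniformly in $\rho$. The function $\Upsilon(t,y)=y\Gamma_1(t/y)$ is $1$-homogeneous, and it is linear with bounded coefficients on each region $\pm t\ge\sqrt2y$. Hence $\|\nabla^k\Upsilon\|\le Cy^{1-k}$ for $k\ge1$.

Now $\nu-\tilde r=\rho\,\Upsilon(t,\rho\tilde r)$, where $\rho\tilde r\ge\rho^2$ and $\|\nabla^i(\rho\tilde r)\|\le C(\rho^2)^{1-i}$ for $i\ge1$. The chain rule gives the fourth column.

For the fifth column, integration in $W$ gives
$$\Theta-\Theta_0=s\omega\,\Xi(p/s,\omega),\qquad\Xi(q,\omega)=\int_0^1\Big(1-\frac{1-y\omega}{\sqrt{(1-y\omega)^2+\|q\|^2}}\Big)dy .$$
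For $0\le\omega\le1/2$, the function $\Xi$ and its derivatives are bounded. It is even in $q$ and vanishes at $q=0$. So a partial derivative with $j$ differentiations in $q$ is at most $C\min\{\|q\|,1\}^{\max\{2-j,0\}}$.

At $q=p/s$ we have $\min\{\|q\|,1\}\le m/s$. Each differentiation in $q$ brings a factor $1/s$, and
$$(m/s)^{\max\{2-j,0\}}s^{-j}\le(m/s)^2m^{-j}.$$
Also $\|\nabla^i\omega\|\le C\omega m^{-i}$. The chain and product rules give
$$\|\nabla^k(a\Theta-a\Theta_0)\|\le C\,as\omega\,(m/s)^2m^{-k}\le C\,\frac{\varepsilon Rm}{\tau^2}\,m^{1-k},$$
as claimed.

Next we check that $\kappa\le C\min\{a,m^{\beta-1}\}$. In the first four columns this is immediate from (6). In the fifth, $\varepsilon/\tau^2\le a/s$ gives $\kappa\le26a$. This also settles the case $m=s$, because $a\le s^{\beta-1}$. If $m=R$, then $\tau\le R\le1$, and we need $\varepsilon/\tau^2\le R^{\beta-3}$. This holds in both ranges of $\beta$:
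$$\varepsilon/\tau^2\le\tau^{\beta-3}\le R^{\beta-3}\quad(\beta\ge3),\qquad\qquad\varepsilon/\tau^2\le a/s\le1\le R^{\beta-3}\quad(\beta\le3).$$
By Lemma 8(i), $f_1$ is regular on $U$ and $f_2$ is regular on $\mathbb R^d$.

**Step 4 (Gluing).** Fix a smooth convex $\Psi$ with $\Psi(y)=\max\{y,0\}$ for $|y|\ge1$. Then $\Psi\ge0$ and $0\le\Psi'\le1$. On $U$ put
$$f=f_1+a\rho\,\Psi\Big(\frac{f_2-f_1}{a\rho}\Big).$$
As a function of the pair $(f_1,f_2)$, the right side is convex, and it is nondecreasing and $1$-Lipschitz in each argument. So $f$ is convex. It is regular by Lemma 8(ii), because $m_0\le s\le\rho$.

If $\nu\ge12\rho$, then $f_2-f_1\ge a(\nu-11\rho)\ge a\rho$, so $f=f_2$. By (14), this applies whenever $\|x\|\ge21$. Extend $f$ by $f_2$ outside $U$. The extension is locally convex, hence convex. It is regular on $\mathbb R^d$, because $f-f_2$ is regular on $U$ and vanishes for $\|x\|\ge21$.

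At $x=u$ we have $f_1=-c_0\varepsilon\ge-a\rho$, while (14) gives $f_2\le-4a\rho$. Hence $f(u)=-c_0\varepsilon$.

**Step 5 (Hiding the direction).** On $u^\perp$, the function $f$ depends only on the norm of its argument, through a formula that does not involve $u$. Let $f_0$ be the radial function on $\mathbb R^d$ given by that formula.

Suppose $|t|\le\eta\|x\|$, and take $x'\perp u$ with $\|x'\|=\|x\|$. Then $f_0(x)=f(x')$. We have $r^2\ge\frac{15}{16}\|x\|^2$, which has two consequences.

- First, $|t|\le\rho\tilde r$, so $\nu(x)=\nu(x')\ge\|x\|$ by (13).
- Second, $\Pi(x)\ne0$ forces $\|x\|<2\tau$, so $|\Pi(x)|\le2\eta\tau\le1/2$.

If $\|x\|\ge12\rho$, then $f(x)=f_2(x)=f(x')>0$. Otherwise both points lie in $U$, and they have the same values of $W$ and $f_2$. Therefore
$$|f(x)-f(x')|\le|f_1(x)-f_1(x')|\le a(\|x\|-r)+2c_0\varepsilon\eta\tau\le12a\rho\eta^2+\varepsilon\tau\eta .$$
In this case also $f(x)\ge f_1(x)\ge-c_0\varepsilon/2$.

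In both cases $f(x)\ge f(u)+c_0\varepsilon/2$. Dividing $f$ and $f_0$ by a large constant gives (7), together with Assumptions 2 and 3. ∎

**Proof of Theorem 2.**

**Step 1 (Parameters).** Let $k=n/(64\ell)\ge1$, $\eta=1/(4\sqrt k)$ and $\varepsilon=\mathcal E(k,\Delta)$. In this proof, the quantities in (2) are computed with $k$ in place of $n$.

Suppose first that $\rho_*\ge k^{-1/2}$. Take
$$\rho=\rho_*,\qquad a=M_*,\qquad\tau=\min\{\rho,w/\varepsilon\},\qquad s=\max\{s_*,\tau\}.$$
The condition on $a$ in (6) holds by (2). If $\tau=w/\varepsilon$, the last three terms of (3) give, in order,
$$\varepsilon\le a\tau,\qquad\varepsilon\le a\tau^2/s_*,\qquad\varepsilon\le\tau^{\beta-1}.$$
If $\tau=\rho$, then $s=\rho$ and $\varepsilon\le V=a\rho\le\rho^{\beta-1}$. So (6) holds in both cases.

Suppose now that $\rho_*<k^{-1/2}$. Take $\tau=s=\rho=k^{-1/2}$ and $a=V/\rho$. Then $a\le\rho^{2\beta-3}\le\rho^{\beta-1}$ and $\varepsilon\le V=a\rho$, so (6) holds again.

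In all cases $\eta\le\rho/4$, $\varepsilon\tau\le w$ and $a\rho=V\le k\Delta$. The error in (7) is thus at most $\Delta/4+\Delta/16\le\Delta$.

**Step 2 (The instance).** By symmetry we may assume that $d=n_x\ge n/2$. Draw $u$ uniformly from the unit sphere, and put $\varphi(x,y)=f_u(x)$. Call $x$ *typical* if $|\langle u,x\rangle|\le\eta\|x\|$. The oracle returns $f_0(x)$ at typical points and $f_u(x)$ elsewhere. By Step 1, it satisfies Assumption 4.

Fix the randomness of the method, and run it against $f_0$. Its queries and its output do not depend on $u$. By the spherical cap bound, each of them fails to be typical with probability at most
$$2\exp(-d\eta^2/2)\le2\exp(-\ell)=\frac1{2N+2}.$$
So with probability at least $1/2$, all of them are typical. On this event the run against the true oracle is identical, and (7) gives $\varepsilon_{sad}(\bar z)\ge c\varepsilon$. Averaging over $u$ and the randomness of the method proves the first inequality for some $u$.

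Each term of (3), divided by $n$, is nonincreasing in $n$. This gives the second inequality. ∎

**Proof of Corollary 1.** Write $\mathcal E=\min\{1,\mathcal E'\}$, where $\mathcal E'$ is (3) with its first term replaced by $n\Delta$. For $q\ge1$, inspection of the exponents gives
$$\sqrt q\,\mathcal E'(n,\Delta)\le\mathcal E'(n,q\Delta)\le q\,\mathcal E'(n,\Delta),\qquad\mathcal E'(qn,\Delta)\le q\,\mathcal E'(n,\Delta).$$
Also $\Delta_\beta\ge\varepsilon/n$. The first claim follows from Theorem 1, run with the noise bound $c\Delta_\beta/\log(\mathrm en/\varepsilon)$. The second follows from Theorem 2.

For $1/n\le\Delta\le1/\sqrt n$, we have $\mathcal E=\min\{w^{2/3},w^{(\beta-1)/\beta}\}$. In particular $\mathcal E(n,1/n)\le n^{-1/3}$. This gives item 1.

For $\Delta\le1/n$, the two middle terms of (3) equal
$$V(n\rho_*^2)^{-1/4}\qquad\text{and}\qquad L_*^{1/3}w^{2/3}=V(n\rho_*s_*)^{-1/3}.$$
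In item 2, $\max\{\varepsilon^{3/2}/\sqrt n,\varepsilon/n\}=n^{-t}$ for some $1<t<\beta$. At $\Delta=n^{-t}$ we have $\min\{V,w^{2/3}\}=\varepsilon$, while both $(n\rho_*^2)^{-1}$ and $L_*$ are negative powers of $n$. So $\mathcal E(n,n^{-t})$ is smaller than $\varepsilon$ by a power of $n$, which gives item 2.

For $\Delta\le n^{-\beta}$ we have $n\rho_*^2\le1$, and every term of (3) is at least $V=n\Delta$. This gives item 3. ∎
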